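# The Complexity of Maximizing the Average of a Function of Induced Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dense subgraph objectives ask for a set of nodes that maximizes the average of a reward $\varphi(d)$, where $d$ is a node's induced degree. We determine the complexity of this problem for every fixed function $\varphi\colon\{1,2,\dots\}\to\mathbb R\cup\{-\infty\}$. The value $-\infty$ forbids a degree, and isolated nodes are not allowed. Given the values of $\varphi$, polynomially many arithmetic operations suffice if $\varphi$ is nondecreasing and convex, if it encodes a $k$-core, or if it lies in one of two elementary families tied to degrees one and two. For every other $\varphi$, the problem is NP-hard to approximate within some additive constant, even on unweighted graphs of bounded degree. The constant and the degree bound depend on $\varphi$. As consequences, we classify all quasi-arithmetic mean objectives, the $p$-mean objectives ($p\ge1$) under fixed degree bounds, and the problem of finding an induced subgraph whose degrees lie in a fixed set.

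## 1 Introduction

Two algorithmic ideas underlie much of dense subgraph discovery. Minimum cuts, and more generally submodular minimization, find the subgraph of largest average degree [3, 4]. Peeling finds the $k$-core [5]. Veldt, Benson, and Kleinberg [1] observed that both problems optimize a function of the induced degrees, and asked which other functions are worth optimizing. They proposed the $p$-mean of the degrees and solved the range $p\ge1$ using supermodularity. Chandrasekaran, Chekuri, Torres, and Zhu [2] then proved NP-hardness for finite $p<1$, and APX-hardness on weighted graphs for $0<p<1$.

Powers are only a small part of what one may want to average. One may cap the reward so that a few high-degree nodes do not dominate, count the fraction of nodes that reach a target degree, or require a minimum degree. Each choice is described by a reward function $\varphi$, and each raises its own complexity question. It is also conceivable that some of them are tractable for a reason other than supermodularity or peeling.

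We settle these questions with one theorem, summarized below.

| Reward $\varphi$ on degrees $1,2,\dots$ | Method or complexity |
|---|---|
| Finite, nondecreasing, and convex | Submodular minimization |
| $-\infty$ below $k$, constant from $k$ on | Peeling |
| Increasing and affine on $d\ge2$, with $\varphi(1)\le\varphi(2)$ | The convex case, or dynamic programming on a forest |
| Maximized at degree 1 or 2 | An edge, a cycle, or dynamic programming on a forest |
| **Every other function** | **NP-hard with a constant gap, at bounded degree** |

The main contribution is the last row. A reduction for this problem has little to work with. All nodes have the same reward function, there are no weights, and no node can be forced into the solution. Since the objective is an average, a single small subgraph with a high score ruins the construction. We address this by building subgraphs from high-girth expanders that behave like Boolean variables, even when we know almost nothing about $\varphi$.

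Our contributions are the following.

- We prove a dichotomy for all fixed rewards on positive degrees, with no assumption of monotonicity or finiteness (Theorem 1).
- We show that each quasi-arithmetic mean objective is either exactly solvable or has no polynomial-time approximation scheme unless P = NP (Corollary 2).
- We show that the two classical ideas cannot be combined. For every $p>1$, the $p$-mean problem becomes hard as soon as leaves are forbidden (Corollary 3).
- We give a reusable criterion that derives hardness from three constant-size gadgets (Theorem 8).

## 2 Technical Preliminaries

Input graphs $G=(V,E)$ are simple, undirected, and unweighted, and have at least one edge. For $v\in S\subseteq V$, we write $d_v(S)$ for the number of neighbors of $v$ in $S$. A finite function on consecutive integers is *convex* if its successive differences are nondecreasing.

**Supermodularity.** A set function $F$ is supermodular if $F(S)+F(T)\le F(S\cup T)+F(S\cap T)$ for all $S,T$. If also $F(\emptyset)=0$, a nonempty maximizer of $F(S)/|S|$ can be found with polynomially many evaluations and arithmetic operations [3, 6].

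**Expanders.** We use two standard facts.

- **(E1)** For each $k\ge3$ there is $h>0$ with the following property. For every $g$ and all sufficiently large even $N$, some $k$-regular graph on $N$ nodes has girth at least $g$ and has at least $h\min\{|X|,N-|X|\}$ edges leaving every node set $X$. Indeed, a random regular graph has the girth with probability bounded away from zero [7], and the expansion with probability tending to one [8].
- **(E2)** For every $n$, one can construct in polynomial time a multigraph on $n$ nodes, with degrees bounded by an absolute constant, that has at least $\min\{|X|,n-|X|\}$ edges leaving every set $X$ [9].

**Gap problems.** Our reductions start from two known results.

- **(G1)** There are constants $0<\delta<\sigma<1$ such that it is NP-hard to distinguish $n$-node cubic graphs with independence number at least $(\sigma+\delta)n$ from those with independence number at most $(\sigma-\delta)n$ [10].
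- **(G2)** Call a triple of Boolean variables, with repetitions allowed, *satisfied* if exactly two of its entries are 1. For some $\delta>0$, it is NP-hard to distinguish satisfiable lists of triples from lists in which every assignment violates at least a $\delta$ fraction. This follows from the PCP theorem [11] and the clause-by-clause reduction to one-in-three satisfiability [12], after complementing all variables.

## 3 The $\varphi$-Densest Subgraph

Fix $\varphi\colon\{1,2,\dots\}\to\mathbb R\cup\{-\infty\}$, and exclude isolated nodes by setting $\varphi(0)=-\infty$. The *$\varphi$-densest subgraph problem* is to maximize

$$f_\varphi(S)=\frac1{|S|}\sum_{v\in S}\varphi(d_v(S))$$

over nonempty $S\subseteq V$. We denote the maximum by $\mathrm{OPT}_\varphi(G)$. Any other choice of $\varphi(0)\le\varphi(1)$ gives the same maximum, because a single edge already scores $\varphi(1)$.

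We call $\varphi$ **tame** if it has at least one of the following forms.

1. *Convex:* $\varphi$ is finite, nondecreasing, and convex on $\{1,2,\dots\}$.
2. *Core:* for some $k$, it equals $-\infty$ below $k$ and a finite constant from $k$ on.
3. *Affine:* $\varphi(d)=ad+b$ for all $d\ge2$, where $a>0$, and $\varphi(1)\le\varphi(2)$.
4. *Early peak:* $\varphi(d)\le\max\{\varphi(1),\varphi(2)\}$ for all $d$.

We call $\varphi$ **gap-hard** if there are real constants $\theta_1>\theta_0$ and an integer $\Delta$ such that it is NP-hard to distinguish $\mathrm{OPT}_\varphi(G)\ge\theta_1$ from $\mathrm{OPT}_\varphi(G)\le\theta_0$ on graphs of maximum degree at most $\Delta$.

**Theorem 1.** *Fix $\varphi\colon\{1,2,\dots\}\to\mathbb R\cup\{-\infty\}$.*

*(a) If $\varphi$ is tame, an optimal set can be found with polynomially many arithmetic operations and comparisons, given $\varphi(1),\dots,\varphi(|V|-1)$. This takes polynomial time when the finite values are rationals supplied with the input.*

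*(b) If $\varphi$ is not tame, it is gap-hard.*

Part (b) needs no computability assumption, since each reduction depends on $\varphi$ only through finitely many constants.

### 3.1 Consequences and Special Cases

A continuous, strictly increasing function $\varphi$ on $[1,\infty)$ defines the *quasi-arithmetic mean* $M_\varphi(S)=\varphi^{-1}(f_\varphi(S))$. The $p$-means arise from $d^p$ for $p>0$, from $\log d$ for $p=0$, and from $-d^p$ for $p<0$.

**Corollary 2.** *Let $\varphi$ be continuous and strictly increasing. If $\varphi$ is convex on the positive integers or affine on the integers $d\ge2$, then $M_\varphi$ can be maximized exactly as in Theorem 1(a). Otherwise it is NP-hard to approximate within some constant factor, on unweighted graphs of bounded degree. The second case includes every $p$-mean with finite $p<1$.*

*Proof.* A finite, strictly increasing reward can be tame only in forms 1 and 3. In the hard case, the gap becomes the ratio $\varphi^{-1}(\theta_0)/\varphi^{-1}(\theta_1)<1$. ∎

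The next two corollaries follow by assigning reward $-\infty$ to the forbidden degrees.

**Corollary 3.** *Fix a real $p\ge1$ and integer bounds $1\le k\le D\le\infty$. The $p$-mean problem restricted to subgraphs with all degrees in $[k,D]$ is tame if $D\le2$, or if $D=\infty$ and either $k=1$ or $(k,p)=(2,1)$. In every other case it is gap-hard.*

**Corollary 4.** *Fix a set $\mathcal D$ of positive integers. Deciding whether a graph has a nonempty induced subgraph with all degrees in $\mathcal D$ takes polynomial time if $\mathcal D$ is empty, contains 1 or 2, or has the form $\{k,k+1,\dots\}$. Otherwise it is NP-hard.*

Theorem 1 also shows that the capped degree $\min\{d,k\}$ and the indicator of $d\ge k$ are tame for $k\le2$ and gap-hard for every integer $k\ge3$.

### 3.2 Comparison with Existing Objectives

**Densest supermodular subset.** The framework of Chekuri, Quanrud, and Torres [3] contains our convex case. Theorem 1 shows that, unless P = NP, only the three simple forms 2–4 can be added to this case among averages of degree rewards.

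**Other nonlinear rewards.** Kawase and Miyauchi [13] apply a nonlinear function to the denominator $|S|$. Zhou, Hu, and Sheng [14] and Bengali et al. [15] reward a hyperedge according to how many of its nodes are chosen. They obtain algorithms for convex rewards and hardness for classes of nonconvex ones. In those hypergraph problems, a reduction can place a reward on any tuple of nodes. In ours, every reward belongs to a node that the solution may omit, and that node also changes the degrees of its neighbors.

## 4 Algorithms

**Lemma 5.** *Theorem 1(a) holds.*

*Proof.* On a forest, dynamic programming solves the problem for any $\varphi$. Join the trees under a dummy root that is never selected. For each node $v$ and each prefix of its children, store the best total reward in the subtrees of those children. Index this table by whether $v$ is selected, the number of selected nodes, and the number of selected children. The tables have polynomial size and give the best total reward for each value of $|S|$.

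*Convex.* This is the argument of [1]. Put $\chi(0)=0$ and $\chi(d)=\varphi(d)-\varphi(1)$ for $d\ge1$, so $\chi$ is nondecreasing and convex. The number of edges of $G[S]$ at a node $v$ is a nondecreasing supermodular function of $S$, and applying $\chi$ preserves supermodularity. Hence $F(S)=\sum_{v\in S}\chi(d_v(S))$ is supermodular, and we maximize $F(S)/|S|$. If the maximum is positive, a maximizer has no isolated nodes and is optimal. Otherwise a single edge is optimal.

*Core.* Return the $k$-core. If it is empty, every set has value $-\infty$.

*Affine.* If $\varphi(1)\ge a+b$, then $\varphi$ is convex. Otherwise $\varphi(d)\le ad+b$ for all $d$, and we may assume that $G$ has a cycle. A standard densest subgraph then has at least as many edges as nodes, so deleting a node of degree at most one does not lower its density. Repeating this gives a densest subgraph of minimum degree at least two, which is optimal for $\varphi$.

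*Early peak.* If $\varphi(1)\ge\varphi(2)$, return an edge. Otherwise return a shortest cycle, which is induced, or use the forest algorithm if there is no cycle. ∎

## 5 Hardness Results

Sections 5.1–5.3 develop a general reduction. Sections 5.4 and 5.5 apply it to three kinds of reward, and Section 5.6 treats a fourth kind directly. Section 5.7 checks that these cases cover every reward that is not tame.

For a real *level* $\lambda$, define

$$\operatorname{cost}(S)=\sum_{v\in S}\bigl(\lambda-\varphi(d_v(S))\bigr)\in\mathbb R\cup\{+\infty\}.$$

Then $\operatorname{cost}(S)-\varepsilon|S|=|S|\,(\lambda-\varepsilon-f_\varphi(S))$ for nonempty $S$.

### 5.1 Rigid Blocks

A *template* consists of integers $k\ge3$ and $\ell\ge0$, a level $\lambda$, and a real *price* $\pi$, with $\pi=0$ when $\ell=0$.

To form a *block* with an even number $P$ of ports, take a $k$-regular graph from (E1) and call its nodes *hubs*. Delete $P/2$ disjoint edges, and call their endpoints *ports*. Replace each remaining edge by a *link*, which is a path with $\ell$ inner nodes. Each port will later receive exactly one neighbor outside the block, so every hub will have degree $k$.

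For a node set $S$, a *run* is a maximal subpath of a link consisting of inner nodes that lie in $S$. We redistribute cost using the following *charges*.

- A hub $v\in S$ has charge $a(d_v(S))$, where $a(d)=\lambda-\varphi(d)+\pi d$.
- A run has charge equal to the sum of $\lambda-\varphi(d_u(S))$ over its nodes $u$, minus $\pi$ for each hub of $S$ adjacent to it.

The template is **rigid** if both of the following hold.

- We have $a(k)=0$, and $a(d)>0$ for all $d<k$.
- A run adjacent to two hubs of $S$ has charge zero, and every other run has positive charge.

Fix a rigid template. A hub or run of positive charge is a *defect*. Charges take finitely many values, so every defect has charge at least some constant $\rho>0$.

Let $T$ be the infinite tree, rooted at a port, in which every hub has $k-1$ links to child hubs. Fix $P$ and a radius $r$. By taking the girth large and the deleted edges far apart, we can make the radius-$r$ balls around the ports of a block disjoint and isomorphic to the radius-$r$ ball of $T$. This works for every sufficiently large even number of hubs. The available block sizes therefore include all large terms of an arithmetic progression with difference $q=2+\ell k$.

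**Lemma 6.** *The following hold, with constants depending only on the template.*

*(a) If the charges in a block $B$ sum to at most $C$, then $S\cap B$ differs from $\emptyset$ or from $B$ in $O(C+P)$ nodes.*

*(b) If $S\cap T$ is finite or cofinite and the charges in $T$ sum to at most $C$, then $S\cap T$ differs from $\emptyset$ or from $T$, respectively, in $O(C)$ nodes. In particular, the charge is zero only if $S\cap T$ is empty, or $S$ contains all of $T$ and the port's outside neighbor.*

*Proof.* There are at most $C/\rho$ defects. A link from a hub in $S$ to a hub outside $S$ either starts at a defective hub or contains a defective run. So there are at most $kC/\rho$ such links.

In a block, (E1) now shows that either the hubs in $S$ or the hubs outside $S$ number at most $(kC/\rho+P)/h$. In $T$, at least $|X|$ links leave any finite set $X$ of hubs, so the finite side has at most $kC/\rho$ hubs.

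If few hubs are present, each inner node of $S$ lies in a defective run or on a link touching a present hub. If few hubs are missing, each link with a missing inner node contains a defective run or touches a missing or defective hub. This bounds the number of inner nodes in both cases. ∎

### 5.2 Gadgets and Their Tables

Each block will represent a Boolean variable. A *gadget* is a finite graph in which some nodes of degree one are marked as ports, each labeled with a variable. We place a gadget by identifying its ports with distinct unused ports of the corresponding blocks.

The gadget's *own charge* is the sum of $\lambda-\varphi(d_w(S))$ over its non-port nodes $w\in S$, minus $\pi$ for each port in $S$ whose gadget neighbor is in $S$. In a graph assembled from blocks and gadgets, all prices cancel. Hence the charges sum to $\operatorname{cost}(S)$.

To evaluate a gadget, attach a separate copy of $T$ at each of its ports. Given an assignment $b$ to its variables, call a tree *on* if its variable is 1 and *off* otherwise. Let $Y_b$ be the union of the on trees. A *$b$-configuration* is a node set $Y$ that differs from $Y_b$ in finitely many nodes. Write $\operatorname{ch}(Y)$ for its total charge, and define its *excess* by $\operatorname{ex}(Y)=|Y\setminus Y_b|-|Y_b\setminus Y|$. The gadget's *table* is

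$$F^\varepsilon(b)=\inf_Y\ \bigl(\operatorname{ch}(Y)-\varepsilon\operatorname{ex}(Y)\bigr).$$

The gadget is *inert* if every nonempty $\mathbf 0$-configuration has positive charge.

**Lemma 7.** *For all sufficiently small $\varepsilon\ge0$, an entry $F^\varepsilon(b)$ is either always $+\infty$, or is continuous in $\varepsilon$ and attained by a configuration of minimum charge from a fixed finite list. For an inert gadget, $F^\varepsilon(\mathbf 0)=0$.*

*Proof.* The gadget's own charge is bounded below. Lemma 6(b) therefore gives a constant $K$ with $|\operatorname{ex}(Y)|\le K(\operatorname{ch}(Y)+K)$. For $\varepsilon\le1/(2K)$, the quantity being minimized is at least $(\operatorname{ch}(Y)-K)/2$. So if the entry is finite, only configurations of bounded charge matter.

These configurations realize finitely many pairs $(\operatorname{ch},\operatorname{ex})$, and we list one for each pair. The entry is then a minimum of finitely many affine functions of $\varepsilon$. For small $\varepsilon$, it is attained by one with the least constant term. For an inert gadget and $b=\mathbf 0$, that configuration is empty. ∎

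### 5.3 Three Gadgets Suffice

We need one gadget that makes a variable costly, one that makes two variables attract, and one that makes two variables repel.

**Theorem 8.** *Suppose a rigid template has inert gadgets with tables $U(x)$, $A(x,z)$, and $R(x,y,z)$ satisfying the following.*

1. *$0<U^0(1)<\infty$.*
2. *$A^0$ is finite, and $A^0(1,0)+A^0(0,1)>A^0(1,1)$.*
3. *$R^\varepsilon$ is symmetric in $x$ and $y$, the entries $R^0(0,0,1)$ and $R^0(1,0,1)$ are finite, and for all small $\varepsilon>0$,*
$$R^\varepsilon(0,0,1)+R^\varepsilon(1,1,1)-2R^\varepsilon(1,0,1)\ge\varepsilon.\tag{1}$$

*Then $\varphi$ is gap-hard.*

By continuity, (1) holds whenever its left side is positive at $\varepsilon=0$. We will need the weaker form (1) in Lemma 9.

*Proof.* Replace any infinite entries of $R$ by a constant large enough that (1) still holds. Subtracting linear forms with no constant term from the tables leaves the following remainders for small $\varepsilon$.

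- For $U$, the remainder is zero.
- For $A$, it is $\gamma\,x(1-z)$, where $\gamma=A^\varepsilon(1,0)+A^\varepsilon(0,1)-A^\varepsilon(1,1)$ is at least a constant $\gamma_0>0$.
- For $R$, subtract $R^\varepsilon(0,0,1)z+(R^\varepsilon(1,0,1)-R^\varepsilon(0,0,1))(x+y)$. The remainder $\tilde R$ vanishes at $\mathbf 0$, and also when $z=1$ and $xy=0$. By (1), there is a constant $K$ such that
$$\tilde R(x,y,z)\ge\varepsilon xy-K(x+y)(1-z).\tag{2}$$

**Construction.** Let $H$ be an $n$-node instance of (G1), and let $H'$ be the multigraph from (E2) on the same nodes. Create variables $x_v$ and $z_v$ for each node $v$. Choose even integers $M\ge4q/\delta$ and $W\ge(3MK+2)/\gamma_0$. Place

- $M$ copies of $R$ on $(x_u,x_v,z_u)$ for each edge $uv$ of $H$, oriented arbitrarily;
- $W$ copies of $A$ on $(x_v,z_v)$ for each $v$;
- $W$ copies of $A$ on each of $(z_u,z_v)$ and $(z_v,z_u)$, for each edge $uv$ of $H$ and each edge $uv$ of $H'$;
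- a fixed even number of copies of $U$ on each variable.

Let $L_i^\varepsilon$ be the total coefficient of variable $i$ in the subtracted linear forms. We use enough copies of $U$ that $L_i^0\ge2$ for all $i$. Each variable needs an even number of ports, at most a constant $P$. Only finitely many port counts and functions $L_i^\varepsilon$ occur over all instances.

Below we specify constants $C$, $J$, and $r$, in that order, none depending on $\varepsilon$ or $H$. After these, fix a sufficiently small $\varepsilon>0$ and put $\mu=M\varepsilon\le1$. Represent variable $i$ by a block $B_i$ whose radius-$r$ port balls are disjoint copies of the ball in $T$. Choose its size so that

$$L_i^\varepsilon-\varepsilon|B_i|\ \text{ is within }\ \delta\mu/4\ \text{ of }\ \begin{cases}-\mu&\text{if $i$ is some }x_v,\\ \sigma\mu&\text{if $i$ is some }z_v.\end{cases}\tag{3}$$

This is possible because the required sizes exceed $1/\varepsilon$, and consecutive available sizes change the left side by $q\varepsilon\le\delta\mu/4$. Only finitely many different blocks are used. The resulting graph $G$ thus has bounded degree and can be built in polynomial time.

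Finally, fix $\varepsilon'>\varepsilon$ so close to $\varepsilon$ that each $L_i^{\varepsilon'}-\varepsilon'|B_i|$ is within $\delta\mu/2$ of its target in (3). For an assignment $b$ to all variables and $\eta\in\{\varepsilon,\varepsilon'\}$, define

$$Q^\eta(b)=\sum_{\text{gadgets}}F^\eta(b)-\eta\sum_i b_i|B_i|.$$

**Completeness.** Suppose $H$ has an independent set $I$ of size at least $(\sigma+\delta)n$. Set every $z_v=1$, and let $x$ be the indicator of $I$. All remainders vanish and no replaced entry is used, so

$$Q^\varepsilon(b)\le\mu\,(-|I|+\sigma n+\delta n/2)<0.$$

Start with the union of the blocks whose variable is 1. At each gadget, make the changes prescribed by an optimal configuration from Lemma 7. We require $r$ to exceed the depth of all these changes by $\ell+3$, so changes at different ports do not interact. The resulting set $S$ has $\operatorname{cost}(S)-\varepsilon|S|=Q^\varepsilon(b)<0$. Hence $\mathrm{OPT}_\varphi(G)\ge\lambda-\varepsilon$.

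**From node sets to assignments.** We claim that every $S$ of finite cost has an assignment $b$ with

$$\operatorname{cost}(S)-\varepsilon'|S|\ge Q^{\varepsilon'}(b).\tag{4}$$

Choose a constant $K_1$ such that all table entries and all $\varepsilon'|B_i|$ are at most $K_1$, and every gadget's own charge is at least $1-K_1$. By (3), one such constant works for all small $\varepsilon$. Put $C=(2P+1)K_1$.

Call a block *broken* if its charge exceeds $C$, and give it the value 0. For any other block $B_i$, Lemma 6(a) gives a value $b_i$ and a set $D_i$ of at most $J=O(C+P)$ nodes on which $S$ differs from $\emptyset$ (if $b_i=0$) or from $B_i$ (if $b_i=1$).

We require $r\ge(J+1)(\ell+3)$. Around each port of an unbroken block, consider the first $J+1$ bands of $\ell+3$ consecutive distances. One of them avoids $D_i$. Assign to the port the nodes of $D_i$ that are closer than this band. These nodes define a finite change to that port's copy of $T$.

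The charge of a hub, or of all runs on one link, depends on a node set of diameter at most $\ell+2$. Consequently, each nonzero charge in these copies of $T$ is also a charge of $S$, and none is counted twice.

Now consider the unassigned nodes of $D_i$. If $b_i=1$, they only decrease $|S|$, and the uncounted charges are nonnegative. If $b_i=0$ and there are unassigned nodes, they form whole components of $G[S]$ containing no port. Each such component contains a defect: otherwise it would contain a hub and, by rigidity and the connectivity of the graph in (E1), a port. This defect has not been counted, and it pays for all the unassigned nodes once $\varepsilon'J\le\rho$.

Each gadget, together with the changes assigned to its ports, now makes one contribution to $\operatorname{cost}(S)-\varepsilon'|S|+\varepsilon'\sum_i b_i|B_i|$. If the gadget touches no broken block, this contribution comes from a $b$-configuration and is at least $F^{\varepsilon'}(b)$. Otherwise, for small $\varepsilon'$, it is at least $-K_1\ge F^{\varepsilon'}(b)-2K_1$. A broken block touches at most $P$ gadgets and itself contributes at least $C-K_1=2PK_1$, which covers these losses. This proves (4).

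**Soundness.** Suppose the independence number of $H$ is at most $(\sigma-\delta)n$, and take any assignment $b$. Let $I=\{v:x_v=1\}$ and $Z=\{v:z_v=1\}$. Let $e(I)$ count the edges of $H$ inside $I$. Put $m_1=|I\setminus Z|$, and let $m_2$ be the number of edges of $H$ leaving $Z$ plus the number of edges of $H'$ leaving $Z$.

Summed over the edges of $H$, the terms $(x_u+x_v)(1-z_u)$ total at most $3m_1+m_2$. So (2) and the choice of $W$ give

$$Q^{\varepsilon'}(b)\ge\mu\Bigl[e(I)-|I|+\sigma|Z|-\tfrac\delta2(|I|+|Z|)\Bigr]+2(m_1+m_2).$$

If $|Z|\le n/2$, then $|Z|\le m_2$ and $|I|\le m_1+m_2$. The bracket is therefore at least $-2(m_1+m_2)$.

If $|Z|>n/2$, then $|Z|\ge n-m_2$. Deleting an endpoint of each edge inside $I$ leaves an independent set, so $|I|-e(I)\le(\sigma-\delta)n$. The bracket is therefore at least $-m_2$.

In both cases $Q^{\varepsilon'}(b)\ge0$. By (4), $\mathrm{OPT}_\varphi(G)\le\lambda-\varepsilon'$, which is less than $\lambda-\varepsilon$ by a constant. ∎

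### 5.4 Early Decreases and Concave Steps

Suppose $k\ge3$ and $\varphi(k)>\varphi(d)$ for all $d<k$. Then $\ell=\pi=0$ and $\lambda=\varphi(k)$ define a rigid template. Write $c_d=\varphi(k)-\varphi(d)$ and $s=c_{k-1}$. We use three observations about configurations.

- **(T1)** A nonempty off tree has charge at least $c_1$, since a deepest present node has degree at most one.
- **(T2)** An on tree with a missing node has charge at least $2s$, since a deepest missing node has at least two children of degree exactly $k-1$.
- **(T3)** An on tree whose outside neighbor is absent has charge at least $s$.

By (T1), a gadget whose non-port nodes all have degree below $k$ is inert.

The *edge gadget* joins a port of $x$ directly to a port of $z$. It has $A^0(1,1)=0$ and $A^0(1,0)=A^0(0,1)=\min\{s,c_1\}>0$. It therefore meets condition 2 of Theorem 8 unless $s=c_1=\infty$.

**Lemma 9.** *Let $k$ be the least degree with $\varphi(k)>\max\{\varphi(1),\varphi(2)\}$. If $\varphi$ is not nondecreasing on $\{1,\dots,k\}$, then $\varphi$ is gap-hard.*

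*Proof.* Let $c=\min_{1\le d<k}c_d=\min\{c_1,c_2\}$. This is finite because $\varphi$ decreases somewhere below $k$. There is an index $j\le k-2$ with $c_j=c<c_{j+1}$. Otherwise $\varphi$ would stay at its maximum from degree 1 or 2 through degree $k-1$, and would be nondecreasing on $\{1,\dots,k\}$.

For $U$, join one node to $j$ ports of $x$. When $x=1$, this node has charge at least $c$ if it is present. If it is absent, the trees have charge at least $s\ge c$. Taking the node with complete trees shows that $U^0(1)=c$.

For $A$, use the edge gadget unless $s=c_1=\infty$. In that case $c_2=c$ and $k\ge4$. Take a path $w,u,w'$, and join each of $w$ and $w'$ to one port of $x$ and one port of $z$. Selecting $w$ and $w'$ gives $A^0(1,1)\le2c$. If exactly one variable is 1, then (T3) forces both $w$ and $w'$ to be present, and the whole path has charge $3c$. Both mixed entries thus lie in $[2c,3c]$, and condition 2 holds.

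For $R$, take adjacent nodes $w$ and $w'$. Join $w$ to $j$ ports of $x$, and join $w'$ to $j$ ports of $y$. There are no ports of $z$. Then $R^\varepsilon(0,0,1)=0$, and selecting $w$ gives $R^\varepsilon(1,0,1)\le c-\varepsilon$.

Now let $x=y=1$. As with $U$, each of $w$ and $w'$, together with its trees, has charge at least $c$. If the total is exactly $2c$, then (T2) shows that all trees are complete. In that case $w$ and $w'$ cannot both be present, since each would have charge $c_{j+1}>c$. So the excess is at most one, and Lemma 7 gives $R^\varepsilon(1,1,1)\ge2c-\varepsilon$ for small $\varepsilon$. This proves (1).

All three gadgets are inert, so Theorem 8 applies. ∎

**Lemma 10.** *Let $k\ge3$, and suppose $\varphi$ is nondecreasing on $\{1,\dots,k\}$. Put $s=\varphi(k)-\varphi(k-1)$ and $t=\varphi(k+1)-\varphi(k)$. If $0<s<\infty$ and $-\infty\le t<s$, then $\varphi$ is gap-hard.*

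*Proof.* Here $c_d\ge s$ for all $d<k$. For $U$, join one node to one port, which gives $U^0(1)=s$. For $A$, use the edge gadget. For $R$, join a node $w$ to one port of $x$, one port of $y$, and $k-1$ ports of $z$.

The only charge in $R$ that can be negative is $-t$, which occurs when $w$ has degree $k+1$. If all variables are 0, such a configuration has charge at least $(k+1)s-t>0$ by (T1). Every other nonempty $\mathbf 0$-configuration contains a tree node or has $w$ isolated. So $R$ is inert.

We have $R^0(1,0,1)\le0$ and $R^0(1,1,1)\ge\min\{0,-t\}>-s$. It remains to show that $R^0(0,0,1)=s$. Selecting $w$ with degree $k-1$ achieves this value. If $w$ is absent or has degree below $k$, the charge is at least $s$. If $w$ has degree $k$, it uses an off tree, which has charge at least $s$. If it has degree $k+1$, the charge is at least $2s-t>s$.

The left side of (1) is therefore positive at $\varepsilon=0$, and Theorem 8 applies. ∎

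### 5.5 A Concave Step at Degree Two

Lemma 10 cannot use a failure of convexity at degree two, because 2-regular graphs do not expand. The affine case shows that such a failure can be harmless. We now show that it causes hardness whenever the slope increases at a higher degree. This is the case that needs subdivided links.

**Lemma 11.** *Suppose $\varphi$ is finite, nondecreasing, convex, and not affine on $\{2,3,\dots\}$. If $\varphi(2)-\varphi(1)>\varphi(3)-\varphi(2)$, then $\varphi$ is gap-hard.*

*Proof.* Add a constant so that $\varphi(2)=0$. Put $t=\varphi(3)\ge0$ and $c=-\varphi(1)\in(t,\infty]$. Let $k\ge4$ be least with $\beta:=\varphi(k)-t(k-2)>0$. By convexity, $\varphi(d)=t(d-2)$ for $2\le d<k$.

**The template.** Choose the least $\ell\ge0$ for which

$$\lambda:=\frac{\varphi(k)}{1+\ell k/2}<\beta,$$

and put $\pi=\ell\lambda/2$. Since $\varphi(k)\ge\beta$, we have $\ell\ge1$. Minimality of $\ell$ gives

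$$0<\lambda<\beta\le(1+k/2)\lambda\le(k-1)\lambda.\tag{5}$$

Also $k\pi=\varphi(k)-\lambda=t(k-2)+\beta-\lambda$. Hence $a(k)=0$ and $t/2<\pi\le t+\lambda/2$. In particular, $\tau:=\lambda+t-\pi$ is positive.

A run adjacent to two hubs of $S$ has charge $\ell\lambda-2\pi=0$. Any other run has a node of degree at most one, so its charge is at least $\lambda+c-\pi>\tau$. For hubs,

$$a(1)=\lambda+c+\pi,\qquad a(2)=\lambda+2\pi,\qquad a(k-1)=\beta+t-\pi.$$

All three values exceed $\tau$, and $a$ is affine on $\{2,\dots,k-1\}$. So the template is rigid, and every defect has charge greater than $\tau$.

**The charge of using an off tree.** Suppose the port of an off tree and its outside neighbor are both present. We claim that the tree has charge greater than $t+\pi$.

Let $X$ be the component of the port among the present nodes of the tree. Let $n_1$ and $n_k$ count its nodes of degree 1 and $k$, with the outside edge included in the port's degree. Then $\sum_{v\in X}(d_v-2)=-1$, so the charges in $X$ sum to

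$$\pi+\sum_{v\in X}(\lambda-\varphi(d_v))=\pi+t+(c-t)n_1+\lambda|X|-\beta n_k.$$

A deepest node of $X$ shows that $n_1\ge1$. Each node of degree $k$ has $k-1$ children in $X$, so $\lambda|X|\ge\beta n_k$ by (5). All other charges in the tree are nonnegative, and the claim follows.

**The gadgets.** For $U$, join one node to one port. For $A$, join two ports by a link. The own charges of these gadgets are charges of runs. By rigidity and Lemma 6(b), both gadgets are inert, $A^0(1,1)=0$, and the entries $U^0(1)$, $A^0(1,0)$, and $A^0(0,1)$ are positive. Each of these three entries is at most $a(k-1)<\infty$.

For $R$, join a node $w$ to one port each of $x$, $y$, and $z$. The gadget's own charge is 0 if $w$ is absent. It exceeds $\tau$ if $w$ is present with degree at most one. For degree $d\in\{2,3\}$ it equals

$$\omega_d=\lambda-t(d-2)-\pi d.$$

If all variables are 0 and $w$ has degree $d\in\{2,3\}$, the total charge exceeds $\omega_d+d(t+\pi)=\lambda+2t>0$. Together with Lemma 6(b), this shows that $R$ is inert.

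We have $R^0(1,0,1)\le\omega_2$. Since $\omega_3\le\omega_2\le0$, we also have $R^0(1,1,1)\ge\omega_3$.

Finally, $\tau<R^0(0,0,1)\le a(k-1)$. For the lower bound, if $w$ is absent, then the on tree has a defect. If $w$ has degree at most one, the own charge exceeds $\tau$. If $w$ has degree $d\in\{2,3\}$, it uses at least $d-1$ off trees, and the total exceeds $\omega_d+(d-1)(t+\pi)=\tau$.

Because $\tau+\omega_3=2\omega_2$, the left side of (1) is positive at $\varepsilon=0$. Theorem 8 applies. ∎

### 5.6 Forbidden Low Degrees

**Lemma 12.** *Let $k\ge3$. Suppose $\varphi(d)=-\infty$ for all $d<k$, the value $\varphi(k)$ is finite, and $\varphi$ is not constant on $\{k,k+1,\dots\}$. Then $\varphi$ is gap-hard.*

*Proof.* Normalize $\varphi(k)=0$, and let $D>k$ be least with $\varphi(D)\ne0$.

Here simpler blocks suffice. For even $P$ and even $N\ge\max\{2P,k+1\}$, take a $k$-regular circulant graph on $N$ nodes with a Hamilton cycle. The edges outside the cycle form a regular graph of positive degree, so they contain a matching of size at least $N/4$. Delete $P/2$ of the matching edges to obtain a connected block with $P$ ports.

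Every gadget will be a *center*, meaning a single node joined to ports. Call a nonempty set *feasible* if its value is finite. A feasible set containing a node of a block must contain all $k$ neighbors of that node. It therefore contains the whole block and all adjacent centers. Every feasible set contains some block.

**Case 1: $\varphi(D)<0$.** Reduce from (G2), with $m$ triples in which every variable occurs. Create a block $z$, and blocks $x$ and $x'$ for each variable $x$. Add two copies of each of the following centers:

- for each variable, one joined to $x$, to $x'$, and to $k-1$ ports of $z$;
- for each triple, one joined to its three entries and to $k-2$ ports of $z$;
- for each triple, one joined to its three entries and to $D-3$ ports of $z$.

With the smallest allowed blocks, the graph has $O(m)$ nodes and maximum degree $D$.

Given a satisfying assignment, select $z$ and all centers. Select $x$ if its value is 1, and $x'$ otherwise. All degrees lie in $\{k,D-1\}$, so the value is 0.

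Conversely, a feasible set must contain $z$. Without $z$, the centers of the first kind would have degree at most two, which excludes every other block. So all centers are present, and those of the second kind force at least two selected entries in each triple. Each violated triple then produces a center of degree $D$. No node has positive reward. If every assignment violates $\delta m$ triples, the optimum is thus at most a negative constant, and may be $-\infty$.

**Case 2: $\varphi(D)>0$.** Let $H$ be an $n$-node instance of (G1). Put $K=6(k-1)+8D$, and fix an even $N>6(K+7)$. Create a block $z$ with $Kn$ nodes, and a block $x_v$ with $N$ nodes for each node $v$ of $H$. For each edge $uv$, add two centers joined to $x_u$, to $x_v$, and to $k-1$ ports of $z$. Also add $4n$ centers, each joined to $D$ ports of $z$.

As in Case 1, every feasible set contains $z$ and all centers. The feasible sets therefore correspond exactly to the vertex covers of $H$. A cover of size $yn$ contains both endpoints of exactly $(3y-3/2)n$ edges. Let $\iota=1$ if $D=k+1$, and $\iota=0$ otherwise. The corresponding set has value

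$$\varphi(D)\,\frac{4+\iota(6y-3)}{K+7+Ny}.$$

By the choice of $N$, this fixed function of $y$ is strictly decreasing. Vertex covers are complements of independent sets, so the gap in (G1) gives a constant gap in $\mathrm{OPT}_\varphi$. ∎

### 5.7 Completing the Classification

*Proof of Theorem 1(b).* Suppose $\varphi$ is not tame. It has no early peak, so there is a least $k\ge3$ with $\varphi(k)>\max\{\varphi(1),\varphi(2)\}$. If $\varphi$ is not nondecreasing on $\{1,\dots,k\}$, apply Lemma 9. Otherwise

$$\varphi(1)\le\varphi(2)=\dots=\varphi(k-1)<\varphi(k).$$

If $\varphi(2)=-\infty$, then Lemma 12 applies, since $\varphi$ is not of core form.

So let $\varphi(2)$ be finite, and write $s_d=\varphi(d)-\varphi(d-1)$. Then $0\le s_3\le\dots\le s_k$ and $0<s_k<\infty$. Suppose there is a least $k'\ge k$ with $s_{k'+1}<s_{k'}$, allowing $s_{k'+1}=-\infty$. Then Lemma 10 applies at $k'$.

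If there is no such $k'$, then $\varphi$ is finite, nondecreasing, and convex on $\{2,3,\dots\}$. Since $\varphi$ is not tame, it is not affine there, and $s_2>s_3$. Lemma 11 applies. ∎

## 6 Related Work

The closest results are the $p$-mean algorithms of [1, 3] and the hardness results of [2]. The latter paper also gives $1/2$-approximations for $p<1$. Lanciano et al. [16] survey other variants of the densest subgraph problem.

Particular constraints on induced degrees have been studied before, and some instances of Corollary 4, such as regular subgraphs, are classical. Telle [17] gave a general framework for such constraints, and Cardoso, Kamiński, and Lozin [18] studied maximum regular induced subgraphs. Bhawalkar et al. [19] found a transition between $k=2$ and $k=3$ for the anchored $k$-core problem, similar to the one we obtain for threshold rewards. General factors [20] and degree sequence optimization [21] choose a set of edges on a fixed node set. They behave differently from our problem because matching techniques apply to them.

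Our reduction draws on two established ideas. The first, from valued constraint satisfaction, is that a non-submodular Boolean cost combined with unary costs yields hardness [22]. The second is the use of expanders to keep many copies of a variable consistent [23]. The work here lies in producing variables and unary costs from one unweighted degree reward while controlling the average on every subset.

## 7 Conclusion and Discussion

We have classified every dense subgraph objective that averages a fixed function of positive induced degrees. Unless P = NP, convex rewards and cores are the only tractable cases, apart from two elementary families at degrees one and two. There is also no intermediate case: an objective that is not exactly solvable cannot be approximated to arbitrary additive accuracy.

Several questions remain. Our gaps depend on $\varphi$ and may be very small, so the best approximation guarantee for a general hard reward is open. Giving isolated nodes a reward above $\varphi(1)$ can hide the levels at which our gaps occur, and we do not classify that variant. Finally, objectives such as the median degree or a ratio of two degree sums are not averages of one fixed reward. It would be interesting to know whether they admit a similar dichotomy.
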